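\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\newcommand{\W}{\mathrm W}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{On the Exact Wasserstein Stability of Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a posterior measure can move when the prior varies in a small Wasserstein ball. Sprungk proved a Lipschitz bound in $\W_1$ for bounded spaces and Lipschitz likelihoods, and continuity without a rate in $\W_p$. On Hilbert spaces we compute the optimal local Lipschitz constant in $\W_p$ for every $1<p<\infty$. Under a compactness condition it equals $\max(\Lambda_p,Z^{-1/p})$, where $Z$ is the evidence and $\Lambda_p$ is the norm of a multiplication operator between Sobolev spaces. We also characterize Lipschitz stability for regular likelihoods and find the exact H\"older constant for every prior with bounded support. In $\W_1$ we remove both of Sprungk's assumptions and obtain matching upper and lower bounds on the modulus of continuity for all bounded measurable likelihoods.
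\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 49Q22, 60B10, 62F15, 62G35, 65N21

\section{Introduction}

A Bayesian inverse problem combines a prior measure and a likelihood into a posterior measure \cite{Stuart}. In applications the prior is discretized, fitted to data or replaced by a generative model, and the substitute is often singular to the original. Wasserstein distances remain informative in this situation.

Sprungk \cite{Sprungk} showed that the posterior is a locally Lipschitz function of the log-likelihood and of the prior in several distances. The Wasserstein statement for the prior is the most restrictive part of that result. It concerns only $\W_1$, and it needs a bounded space and a Lipschitz likelihood. Subsequent work made the bounds global \cite{WG}, added lower bounds \cite{CL}, and reached unbounded spaces by measuring the priors in a stronger distance than the posteriors \cite{GHHH,HH,Ni}. The survey \cite{NY} lists stability estimates in $\W_2$ as an open problem.

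In this note we study the largest posterior error caused by a prior error of size $r$. All perturbed priors are admitted, including discrete ones. Our principal result, Theorem~\ref{theo:exact}, gives the exact Lipschitz constant in $\W_p$ as $r\to0$, for all $1<p<\infty$. A formal differentiation of Bayes' rule does not suffice for this: a Wasserstein ball also contains perturbations which oscillate rapidly, split mass, or move a small mass over a long distance. We show that the first two kinds never do worse than smooth displacements, while the third contributes the term $Z^{-1/p}$. Further results describe the cases in which Lipschitz stability fails.

Section~\ref{sec:main} fixes the notation and summarizes the results. Section~\ref{sec:one} treats $\W_1$, and Sections~\ref{sec:lip} and~\ref{sec:hol} treat $\W_p$ for $p>1$. Section~\ref{sec:lit} discusses earlier work and the origin of the tools. The appendix contains a computation for Gaussian priors.

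\section{Setting and Main Results}\label{sec:main}

Let $(E,d)$ be a complete separable metric space, and let $\mathcal P^p(E)$ be the Borel probability measures with finite $p$th moment. Fix a Borel function $\Phi\colon E\to[0,\infty)$ and put $L:=\mathrm e^{-\Phi}$. Priors $\mu,\wt\mu$ have the posteriors
\[
\nu:=\frac{L\mu}{Z},\qquad \wt\nu:=\frac{L\wt\mu}{\wt Z},\qquad Z:=\mu(L),\quad \wt Z:=\wt\mu(L),
\]
where $\mu(f):=\int f\,\dd\mu$. We write $\ell:=L/Z$, $S:=\operatorname{supp}\mu$ and $f^0:=f-\nu(f)$. For $\mu\in\mathcal P^p(E)$ and $1\le s\le p$ the \emph{modulus of continuity} at $\mu$ is
\[
\omega_{p,s}(r):=\sup\{\W_s(\nu,\wt\nu)\colon \W_p(\mu,\wt\mu)\le r\},\qquad \omega_p:=\omega_{p,p}.
\]
A \emph{perturbation of size $r$} is a pair of random variables $(X,X')$ with $X\sim\mu$ and $\E\,d(X,X')^p\le r^p$. The laws $\wt\mu$ of such $X'$ are exactly the priors in this supremum.

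If $d\le D$ and $L$ is Lipschitz, then \cite[Theorem 15]{Sprungk} states that
\begin{equation}\label{eq:old}
\W_1(\nu,\wt\nu)\le\frac{1+D\Lip(L)}{\wt Z}\Big(1+\frac{\Lip(L)}{Z}\inf_{x}\mu(d(x,\cdot))\Big)\W_1(\mu,\wt\mu).
\end{equation}
For continuous $\Phi$, \cite[Lemma 16]{Sprungk} gives $\omega_p(r)\to0$ as $r\to0$.

Our results for $p=s>1$ use the following standing assumption.
\begin{itemize}
\item[(S)] $E=\HH$ is a separable Hilbert space, $1<p<\infty$, $q:=p/(p-1)$ and $\mu\in\mathcal P^p(\HH)$. The likelihood $L$ is Lipschitz, Fr\'echet differentiable and normalized by $\sup_\HH L=1$.
\end{itemize}
Let $\T$ consist of all functions $\varphi(\langle\cdot,e_1\rangle,\dots,\langle\cdot,e_k\rangle)$ with $k\in\mathbb N$, $e_i\in\HH$ and $\varphi\in C_b^\infty(\R^k)$. We define $\Lambda_p$ as the smallest constant such that
\begin{equation}\label{eq:Lambda}
\|\nabla(\ell f^0)\|_{L^q_\mu}\le\Lambda_p\,\|\nabla f\|_{L^q_\nu}\qquad\forall f\in\T,
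\end{equation}
with $\Lambda_p:=\infty$ if there is none. Since $\|\ell\nabla f\|_{L^q_\mu}\le Z^{-1/p}\|\nabla f\|_{L^q_\nu}$, it differs by at most $Z^{-1/p}$ from the best constant in the weighted Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\|f^0\,\nabla\ell\|_{L^q_\mu}\le C\,\|\nabla f\|_{L^q_\nu}\qquad\forall f\in\T.
\end{equation}

\paragraph{Main Results.}
\begin{enumerate}
\item Under (S) and a compactness condition,
\[
\lim_{r\to0}\frac{\omega_p(r)}r=\max\big(\Lambda_p,Z^{-1/p}\big)
\]
(Theorem~\ref{theo:exact}). The condition holds, e.g., for Gaussian priors with bounded $\Phi$ and for all Lipschitz images of the uniform distribution on a cube.
\item Under (S) alone, the right-hand side is a lower bound. For regular likelihoods, Lipschitz stability at an arbitrary prior is equivalent to \eqref{eq:poinc} (Theorem~\ref{theo:crit}).
\item Under (S), for every prior with bounded support, $\omega_p(r)^p/r$ has a finite limit, which we identify. If $p\le2$ and $\nabla L$ is Lipschitz, we determine $\omega_p(r)$ up to $O(r)$ (Theorem~\ref{theo:hol}).
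\item For any $E$, any Borel $\Phi$ and any non-Dirac prior at which the posterior is continuous, $r+\omega_{p,1}(r)$ is comparable to $r+\Omega_p(r)$, with $\Omega_p$ given by \eqref{eq:Omega} (Theorem~\ref{theo:one}). This contains \eqref{eq:old}, without its second factor.
\end{enumerate}
Table~\ref{tab} lists some cases. For none of them does \cite{Sprungk} give a rate.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Problem & Distance & Modulus as $r\to0$\\
\midrule
Gaussian prior, bounded $\Phi$, (S) & $\W_p$ & $\sim\max(\Lambda_p,Z^{-1/p})\,r$\\
Prior with bounded support, (S) & $\W_p$ & $(K_pr)^{1/p}+o(r^{1/p})$\\
Underdetermined linear Gaussian problem & $\W_1$ & $\sim\kappa\,\Lip(\ell)\,r\sqrt{2\log(1/r)}$\\
Gaussian prior on $\R$, step likelihood & $\W_1$ & $\asymp r^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Sharp moduli of continuity; $K_p$ and $\kappa$ are defined in Theorem~\ref{theo:hol} and Proposition~\ref{propo:gauss}.}\label{tab}
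\end{table}

\section{Stability in the 1-Wasserstein Distance}\label{sec:one}

Put $m(x):=\nu(d(x,\cdot))$. If $\mu$ is not a Dirac measure, then $\inf m\ge\frac12\iint d\,\dd\nu\,\dd\nu>0$. We measure the roughness of the likelihood by
\begin{equation}\label{eq:Omega}
\Omega_p(r):=\inf_{\lambda>0}\Big\{\lambda r^p+\int_E\sup_{z\in E}\big[m(x)|L(z)-L(x)|-\lambda d(x,z)^p\big]\,\mu(\dd x)\Big\}.
\end{equation}
The integrand lies in $[0,m(x)]$. As a partial supremum of a Borel function it is universally measurable, and for each $\epsilon>0$ it has a universally measurable $\epsilon$-maximizer $z(x)$ \cite[Propositions 7.47 and 7.50]{BS}.

\begin{theo}\label{theo:one}
Let $1\le p<\infty$, let $\mu\in\mathcal P^p(E)$ not be a Dirac measure, and let $\Phi\colon E\to[0,\infty)$ be Borel. If $r>0$ and $\W_p(\mu,\wt\mu)\le r$, then
\[
\W_1(\nu,\wt\nu)\le\frac{r+\Omega_p(r)}{\wt Z},\qquad |Z-\wt Z|\le\frac{\Omega_p(r)}{\inf m}.
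\]
Conversely, $\Omega_p(r)\le C_\nu\,(r+\omega_{p,1}(r))$ with $C_\nu$ depending only on $\nu$. Hence $\omega_{p,1}(r)\to0$ as $r\to0$ if and only if $\Omega_p(r)\to0$, and in that case $r+\omega_{p,1}(r)\asymp r+\Omega_p(r)$.
\end{theo}

\begin{proof}
Let $F(r^p)$ be the supremum of $\E[m(X)|L(X')-L(X)|]$ over perturbations of size $r$, and let $I(\lambda)$ be the integral in \eqref{eq:Omega}. Clearly $F(t)\le\lambda t+I(\lambda)$. An $\epsilon$-maximizer satisfies $\lambda d(x,z(x))^p\le m(x)+\epsilon$, so we may choose $X'=z(X)$. This gives $I(\lambda)=\sup_{t\ge0}(F(t)-\lambda t)$. The function $F$ is bounded and nondecreasing, and it is concave because perturbations can be mixed. Let $\lambda$ be a supergradient of $F$ at $r^p$, or let $\lambda\downarrow0$ if this supergradient is zero. We obtain $\Omega_p(r)=F(r^p)$.

Let $f$ be $1$-Lipschitz with $\nu(f)=0$. Then $|f|\le m$ and
\begin{equation}\label{eq:split}
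\wt Z\,\wt\nu(f)=\E[f(X)(L(X')-L(X))]+\E[L(X')(f(X')-f(X))].
\end{equation}
The last term is at most $r$ in absolute value. Kantorovich--Rubinstein duality gives the first bound, and $|Z-\wt Z|\le\E|L(X')-L(X)|$ gives the second.

For the converse, reset $X'$ to $X$ on the event $f(X)(L(X')-L(X))\le0$. The result is again a perturbation of size $r$, so \eqref{eq:split} and $\wt Z\le1$ yield $\E[f(X)(L(X')-L(X))]_+\le r+\omega_{p,1}(r)$. Adding the same bound for $-f$, we get
\begin{equation}\label{eq:abs}
\E\big[|f(X)|\,|L(X')-L(X)|\big]\le2\,(r+\omega_{p,1}(r)).
\end{equation}
Fix $a\in S$ and set $f_1:=d(a,\cdot)-m(a)$, $c:=\nu(|f_1|)$ and $f_2:=|f_1|-c$. Both functions are $1$-Lipschitz and centered. If $c$ were zero, then $f_1$ would vanish on $S$, so that $m(a)=0$ and $\mu=\delta_a$. Thus $c>0$. Since $|f_1|+|f_2|\ge c$,
\[
m\le f_1+2m(a)\le|f_1|+\frac{2m(a)}c\,(|f_1|+|f_2|).
\]
Now \eqref{eq:abs} proves the claim with $C_\nu=2+8m(a)/c$.
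\end{proof}

Under the assumptions of \eqref{eq:old} we have $\Omega_1(r)\le D\Lip(L)\,r$, which gives \eqref{eq:old} without the second factor. Neither of those assumptions can simply be dropped from a Lipschitz bound, as the next two statements show.

\begin{exam}
Let $\mu=N(0,1)$, with $L=1$ on $(-\infty,0]$ and $L=\frac12$ elsewhere. The integrand in \eqref{eq:Omega} is $(m(x)/2-\lambda|x|^p)_+$. Its integral is of order $\lambda^{-1/p}$ as $\lambda\to\infty$. Hence $\omega_{p,1}(r)\asymp r^{p/(p+1)}$.
\end{exam}

\begin{propo}\label{propo:gauss}
Let $X\sim\mu=N(0,C)$ on a separable Hilbert space $\HH$, with $C$ injective. Let $\Phi(x)=\frac12|y-Gx|^2$, where $G\colon\HH\to\R^n$ is bounded, linear, nonzero and not injective. Let $\kappa^2$ be the largest eigenvalue of the conditional covariance of $X$ given $GX$. Then $\kappa>0$ and
\[
\omega_1(r)\sim\kappa\,\Lip(\ell)\;r\sqrt{2\log(1/r)}\qquad(r\to0).
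\]
\end{propo}
The proof is given in the appendix.

\section{Lipschitz Stability in the $p$-Wasserstein Distance}\label{sec:lip}

In this section and the next we assume (S) and put $\rho(x):=1+\|x\|$. Constants may depend on $\mu$, $\Phi$ and $p$, but not on the perturbation. We start with three elementary estimates.

Given a perturbation of size $r$, let $\wh\nu$ be the law of $X$ under the probability measure $L(X')\PP/\wt Z$. The law of $X'$ under this measure is $\wt\nu$. Hence, for bounded Borel $f$,
\begin{equation}\label{eq:hat}
\W_p(\wh\nu,\wt\nu)\le r\wt Z^{-1/p},\qquad (\wh\nu-\nu)(f)=\wt Z^{-1}\,\E[f^0(X)(L(X')-L(X))].
\end{equation}
As $L$ is Lipschitz, $\wt Z=Z+O(r)$ and $|\wh\nu-\nu|(\HH)=O(r)$.

Next, let $R(x,z):=L(z)-L(x)-\langle\nabla L(x),z-x\rangle$, and let $e(r)$ be the supremum of $\E|R(X,X')|$ over perturbations of size $r$. Then
\begin{equation}\label{eq:rem}
e(r)=o(r).
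\end{equation}
Indeed, $e_r(x):=\sup_{0<\|z-x\|\le\sqrt r}|R(x,z)|/\|z-x\|$ is bounded by $2\Lip(L)$ and tends to zero pointwise. H\"older's and Markov's inequalities give $(e(r)/r)^q\le\mu(e_r^q)+(2\Lip(L))^qr^{p/2}\to0$.

Finally, probability measures satisfy $\W_p^p(\gamma,\gamma')\le2^{p-1}\int\|x\|^p\,\dd|\gamma-\gamma'|$ \cite[Theorem 6.15]{Villani}. Let $\alpha,\alpha'$ be positive measures with masses $a,a'\ge Z/2$. Writing $\alpha/a-\alpha'/a'=(\alpha-\alpha')/a+(a'-a)\alpha'/(aa')$, we get
\begin{equation}\label{eq:tv}
\W_p^p(\alpha/a,\alpha'/a')\le C\int\rho^p\,\dd|\alpha-\alpha'|,
\end{equation}
where $C$ depends only on $p$, $Z$ and a bound for $\alpha'(\rho^p)$.

For a linear functional $\sigma$ on $\T$ and for $u\in L^p_\nu(\HH)$, the $\HH$-valued $L^p$-space, we write
\[
\|\sigma\|_*:=\sup\{\sigma(f)\colon f\in\T,\ \|\nabla f\|_{L^q_\nu}\le1\},\qquad(\nabla^*u)(f):=\int\langle\nabla f,u\rangle\,\dd\nu.
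\]
By the Hahn--Banach theorem, any $\sigma$ with $\|\sigma\|_*<\infty$ equals $\nabla^*u$ for some $u$ with $\|u\|_{L^p_\nu}=\|\sigma\|_*$. A \emph{smooth field} is a finite sum $b=\sum f_ie_i$ with $f_i\in\T$ and $e_i\in\HH$. Smooth fields are dense in $L^p_\nu(\HH)$.

For $b=0$ the next lemma is the inequality of Peyre \cite{Peyre} and Ledoux \cite{Ledoux}. We insert the field $b$ so that the factor $p$ will only affect error terms.

\begin{lem}\label{lem:transport}
Let $\nu'\in\mathcal P^p(\HH)$ satisfy $\nu'-\nu=\nabla^*u$ on $\T$. Then, for every smooth field $b$,
\[
\W_p\big(\nu,(\mathrm{id}-b)_\#\nu'\big)\le p\Big(\|u-b\|_{L^p_\nu}+\Lip(b)\|u\|_{L^p_\nu}+\|b\|_\infty\,|\nu'-\nu|(\HH)^{1/p}\Big).
\]
\end{lem}

\begin{proof}
Denote the bracket by $M$. Put $\nu_t:=(1-t)\nu+t\nu'$, $T_t:=\mathrm{id}-tb$ and $\gamma_t:=(T_t)_\#\nu_t$. For $0<t<1$ let $k_t:=\dd\nu/\dd\nu_t\le(1-t)^{-1}$. If $f\in\T$, then $f\circ T_t\in\T$ and
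\[
\frac{\dd}{\dd t}\gamma_t(f)=(\nu'-\nu)(f\circ T_t)-\int\langle(\nabla f)\circ T_t,b\rangle\,\dd\nu_t=\int\langle(\nabla f)\circ T_t,w_t\rangle\,\dd\nu_t,
\]
where $w_t:=k_t\,(u-b-t\,b'u)-(1-k_t)\,b$ and $b'$ is the derivative of $b$. We have $|1-k_t|\le(1-t)^{-1}$ and $\int|1-k_t|\,\dd\nu_t=t|\nu'-\nu|(\HH)$. Therefore $\|w_t\|_{L^p_{\nu_t}}\le(1-t)^{-1/q}M$.

Take the conditional expectation of $w_t(x)$ given $(t,T_tx)$ under $\nu_t(\dd x)\,\dd t$. This is a Borel field $\bar w_t$ with $\|\bar w_t\|_{L^p_{\gamma_t}}\le(1-t)^{-1/q}M$ for almost every $t$, and $\partial_t\gamma_t+\operatorname{div}(\bar w_t\gamma_t)=0$ holds against cylindrical test functions. By \cite[Theorem 8.3.1]{AGS}, a weakly continuous solution of this equation in $\mathcal P^p(\HH)$ satisfies $\W_p(\gamma_0,\gamma_1)\le\int_0^1\|\bar w_t\|_{L^p_{\gamma_t}}\dd t$. The integral is at most $pM$.
\end{proof}

A small random displacement $rU$ of $X$ changes the posterior weights, to first order, by $r\sigma_U$, where
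\[
\sigma_U(f):=\E[f^0(X)\langle\nabla\ell(X),U\rangle].
\]
The following lemma realizes this change by a deterministic displacement $u$. It bounds the combined cost by $\Lambda_p$ even when $U$ is not a function of $X$.

\begin{lem}\label{lem:corr}
Let $\Lambda_p<\infty$, $X\sim\mu$ and $\QQ:=\ell(X)\PP$.
\begin{itemize}
\item[(a)] If $f\in\T$ and $\zeta=\nabla f(X)+\xi$ with $\xi\in L^q_\QQ(\HH)$ and $\E_\QQ[\xi\,|\,X]=0$, then
\begin{equation}\label{eq:relax}
\E\|\ell(X)\zeta+f^0(X)\nabla\ell(X)\|^q\le\Lambda_p^q\;\E[\ell(X)\|\zeta\|^q].
\end{equation}
\item[(b)] For each $U\in L^p_\PP(\HH)$ there is $u\in L^p_\nu(\HH)$ with
\[
\nabla^*u=\sigma_U,\qquad\E[\ell(X)\|U+u(X)\|^p]\le\Lambda_p^p\;\E\|U\|^p.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Both sides of \eqref{eq:relax} depend only on the law of $(X,\xi)$. They are continuous in $\xi\in L^q_\QQ$, and hence in $\xi\in L^q_\PP$, because $\ell$ is bounded. We first simplify $\xi$.

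Multiplying by $\mathbf 1_{\{\ell(X)>1/k\}}$ and letting $k\to\infty$, we may assume $\xi\in L^q_\PP$. We realize $\xi$ in law as a function of $X$ and an independent uniform variable $t\in[0,1]$, and expand it in the Haar functions $h_i(t)\in\{0,\pm1\}$. The constant term vanishes. By approximation we may assume that $\xi=\sum_iA_i(X)h_i(t)$ is a finite sum and that each $A_i$ takes finitely many values. Given its predecessors, $h_i$ is either zero or a symmetric sign. Splitting each summand according to the value of $A_i$, we can therefore write, jointly in law with $X$,
\[
\xi=\sum_{j=1}^Ja_j(X,\theta_1,\dots,\theta_{j-1})\,\operatorname{sign}(\cos\theta_j)\,e_j .
\]
Here $e_j\in\HH$, the $a_j$ are Borel with values in $\{0,1\}$, and $\theta$ is uniform on $(\R/2\pi\mathbb Z)^J$ and independent of $X$. By another approximation in $L^q$ we replace $\operatorname{sign}(\cos)$ by $\psi'$, with $\psi$ smooth and periodic. We likewise replace each $a_j$ by a finite sum of products of functions in $\T$ with smooth periodic functions of $\theta_1,\dots,\theta_{j-1}$. Call the result $\xi(X,\theta)$.

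For $N\in\mathbb N$ and fixed $\theta$ define $\Theta_j(x):=N^j\langle x,e_j\rangle+\theta_j$ and
\[
\varphi(x):=\sum_{j=1}^JN^{-j}\,a_j\big(x,\Theta_1(x),\dots,\Theta_{j-1}(x)\big)\,\psi(\Theta_j(x)).
\]
Then $\varphi\in\T$. Uniformly in $x$ and $\theta$ we have $\varphi(x)=O(1/N)$ and $\nabla\varphi(x)=\xi(x,\Theta(x))+O(1/N)$. Apply the $q$th power of \eqref{eq:Lambda} to $f+\varphi$ and average over $\theta$. For every fixed $x$, the vector $\Theta(x)$ is uniform on the torus. Fubini's theorem and $N\to\infty$ give \eqref{eq:relax}.

(b) On the subspace of $L^q_\QQ(\HH)$ formed by the vectors $\zeta$ in (a), consider
\[
\zeta\mapsto\E\langle\ell(X)\zeta+f^0(X)\nabla\ell(X),U\rangle=\E_\QQ\langle\zeta,U\rangle+\sigma_U(f).
\]
By \eqref{eq:relax}, this linear functional is well defined and has norm at most $\Lambda_p\|U\|_{L^p_\PP}$. It is thus represented by some $Y\in L^p_\QQ(\HH)$ obeying the same bound, so that $\E_\QQ\langle\zeta,Y-U\rangle=\sigma_U(f)$. Taking $f=0$ shows that $Y-U$ annihilates all $\xi$ with $\E_\QQ[\xi\,|\,X]=0$. Hence $Y-U=u(X)$ for some $u\in L^p_\nu(\HH)$. Taking $\xi=0$ gives $\nabla^*u=\sigma_U$.
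\end{proof}

We first decide when the posterior is Lipschitz stable.

\begin{theo}\label{theo:crit}
Under (S),
\begin{equation}\label{eq:lower}
\liminf_{r\to0}\frac{\omega_p(r)}r\ge\max\big(\Lambda_p,Z^{-1/p}\big).
\end{equation}
Suppose in addition that, for some $B<\infty$,
\begin{equation}\label{eq:reg}
|L(z)-L(x)|\le B\Big(\|\nabla L(x)\|\,\|z-x\|+\frac{\|z-x\|^p}{\rho(x)^p}\Big)\qquad\forall x\in S,\ z\in\HH.
\end{equation}
Then $\omega_p(r)=O(r)$ as $r\to0$ if and only if $\Lambda_p<\infty$.
\end{theo}

\begin{proof}
Let $M$ be the lower limit in \eqref{eq:lower}, and assume it is finite. Take $f\in\T$ such that the bounded field $w:=\nabla(\ell f^0)$ is nonzero in $L^q_\mu$. Put $v:=\|w\|^{q-2}w/\|w\|_{L^q_\mu}^{q-1}$ and $X':=X+rv(X)$. This perturbation has size $r$, and dominated convergence gives $(\wt\nu-\nu)(f)=r\|w\|_{L^q_\mu}+o(r)$. Taylor's formula along an optimal coupling of $\nu$ and $\wt\nu$ gives
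\[
(\wt\nu-\nu)(f)\le\|\nabla f\|_{L^q_\nu}\,\omega_p(r)+C_f\,\omega_p(r)^{\min(p,2)}.
\]
Hence $\Lambda_p\le M$.

It remains to show $\ell(z)^{1/p}\le M$ for all $z$, as $\sup\ell=1/Z$. Apply \eqref{eq:relax} with $f=0$ and $\xi=\pm\mathbf 1_A(X)e$, for a Borel set $A$, a unit vector $e$ and an independent symmetric sign. This gives $\int_A\ell^q\dd\mu\le\Lambda_p^q\int_A\ell\,\dd\mu$, so $\ell^{1/p}\le\Lambda_p$ on $S$ by continuity. If $z\notin S$, let $\delta:=\operatorname{dist}(z,S)$ and $\delta'>\delta$. The ball of radius $\delta'$ around $z$ has positive prior mass. For small $r$, move the mass $(r/\delta')^p$ from this ball to $z$. Then $\wt\nu$ has an atom at distance $\delta$ from $S$, and $\omega_p(r)^p\ge\delta^p(r/\delta')^pL(z)/\wt Z$. Let $r\to0$ and then $\delta'\downarrow\delta$. This proves \eqref{eq:lower}.

Now assume \eqref{eq:reg} and $\Lambda_p<\infty$, and take a perturbation of small size $r$. Let $\Delta$ be $L(X')-L(X)$ truncated at $\pm B\|\nabla L(X)\|\,\|X'-X\|$. Then $L(X)+\Delta$ lies between $L(X)$ and $L(X')$, and $Z':=\E[L(X)+\Delta]=Z+O(r)$. Let $\nu'$ be the law of $X$ under $(L(X)+\Delta)\PP/Z'$. By \eqref{eq:reg}, $\E[\rho(X)^p|L(X')-L(X)-\Delta|]\le Br^p$, so \eqref{eq:tv} gives $\W_p(\nu',\wh\nu)=O(r)$. Moreover,
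\[
(\nu'-\nu)(f)=\frac{\E[f^0(X)\Delta]}{Z'}\le\frac{BZr}{Z'}\,\|f^0\nabla\ell\|_{L^q_\mu}.
\]
Thus $\|\nu'-\nu\|_*=O(r)$ by \eqref{eq:poinc}. Lemma~\ref{lem:transport} with $b=0$ gives $\W_p(\nu,\nu')=O(r)$, and \eqref{eq:hat} completes the proof.
\end{proof}

\begin{rem}[Regular likelihoods]
For $p\le2$, condition \eqref{eq:reg} holds if $S$ is bounded and $\nabla L$ is Lipschitz. It holds for every prior if $L\in C^2$ and $\rho\|\nabla L\|+\rho^2\|\nabla^2L\|$ is bounded. In both cases $|R(x,z)|\le C\min(t,t^2)\le Ct^p$ for $x\in S$ and $t=\|z-x\|/\rho(x)$. For any $p$, it holds if $S$ is bounded and $\inf_S\|\nabla L\|>0$.

The exponent $p$ in \eqref{eq:reg} cannot be lowered to any $a\in(1,p)$. Take $\mu=\frac12(\delta_0+\delta_1)$, with $L$ constant near $1$ and $L(x)=\frac12+|x|^a$ near $0$. Then $\nabla L=0$ on $S$, so $\Lambda_p<\infty$. But shifting the atom at $0$ by $r$ changes the posterior weights by order $r^a$, so $\omega_p(r)\ge cr^{a/p}$.
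\end{rem}

We now show that the lower bound \eqref{eq:lower} is the exact constant. Call a bounded Borel function $g\ge0$ a \emph{compact weight} if
\[
\mathcal K_g:=\{gf^0\colon f\in\T,\ \|\nabla f\|_{L^q_\nu}\le1\}
\]
is relatively compact in $L^q_\mu$. Call a pair $(x,z)$ \emph{$\epsilon$-negligible} if
\[
\rho(x)^pL(x)+\rho(z)^pL(z)\le\epsilon\|z-x\|^p.
\]

\begin{theo}\label{theo:exact}
Assume (S). Suppose that for each $\epsilon>0$ there is a compact weight $g$ such that
\begin{equation}\label{eq:env}
|L(z)-L(x)|\le g(x)\|z-x\|
\end{equation}
for all $(x,z)\in S\times\HH$ which are not $\epsilon$-negligible. This holds in particular if the constant $1$ is a compact weight. Then $\Lambda_p<\infty$ and
\[
\lim_{r\to0}\frac{\omega_p(r)}r=\max\big(\Lambda_p,Z^{-1/p}\big).
\]
\end{theo}

\begin{proof}
Fix $\epsilon$ and $g$. Since $L>0$, a pair $(x,z)$ with $z$ close to $x$ is not negligible, so $\|\nabla L\|\le g$ on $S$. As $\mathcal K_g$ is bounded, \eqref{eq:poinc} holds and $\Lambda_p<\infty$. By \eqref{eq:lower}, only the upper bound is left. Choose perturbations $(X,X_n')$ of sizes $r_n\to0$ along which $\W_p(\nu,\wt\nu_n)/r_n$ tends to $\limsup_{r\to0}\omega_p(r)/r$.

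\emph{Step 1: Negligible pairs.} Reset $X'_n$ to $X$ whenever $(X,X_n')$ is $\epsilon$-negligible. This changes $L\wt\mu_n$ by a measure whose $\rho^p$-weighted variation is at most $\epsilon r_n^p$. By \eqref{eq:tv}, it moves $\wt\nu_n$ by at most $C\epsilon^{1/p}r_n$, with $C$ independent of $\epsilon$. It is therefore enough to prove the upper bound along a subsequence, assuming that $(X,X_n')$ satisfies \eqref{eq:env} almost surely.

\emph{Step 2: Compactness.} Put
\[
V_n:=\frac{X_n'-X}{r_n},\qquad J_n:=\{\|X'_n-X\|>\sqrt{r_n}\},\qquad U_n:=V_n\mathbf 1_{J_n^c}.
\]
Then $\E\|V_n\|^p\le1$ and $\PP(J_n)\to0$. We may assume $\E\|U_n\|^p\to t\in[0,1]$. Let $\sigma_n:=\sigma_{U_n}$ and $\tau_n:=(\wh\nu_n-\nu)/r_n$. By \eqref{eq:hat}, \eqref{eq:env} and conditioning on $X$, each of these functionals has the form $f\mapsto\int gf^0k\,\dd\mu$ with $\|k\|_{L^p_\mu}\le2/Z$ for large $n$. The Arzel\`a--Ascoli theorem on the closure of $\mathcal K_g$ shows that both sequences converge in $\|\cdot\|_*$ along a subsequence. Their limits agree, since for each $f\in\T$
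\[
|\wt Z_n\tau_n(f)-Z\sigma_n(f)|\le\|f^0\|_\infty\Big(\frac{e(r_n)}{r_n}+\Lip(L)\,\PP(J_n)^{1/q}\Big)\to0
\]
by \eqref{eq:rem}. Denote the common limit by $\sigma$.

\emph{Step 3: One field for all $n$.} Fix $\eta>0$. Choose $n_0$ such that $\|\sigma_n-\sigma\|_*\le\eta$, $\|\tau_n-\sigma\|_*\le\eta$ and $\E\|U_n\|^p\le t+\eta$ for $n\ge n_0$. The set
\[
\mathcal A:=\{u\in L^p_\nu(\HH)\colon\|u\|_{L^p_\nu}\le\Lambda_p+Z^{-1/p},\ \|\nabla^*u-\sigma\|_*\le\eta\}
\]
is convex and weakly compact. The functions $F_n(u):=\E[\ell(X)\|U_n+u(X)\|^p]$ are convex and weakly lower semicontinuous.

Let $(\lambda_n)_{n\ge n_0}$ be a finitely supported probability vector, and let $U$ equal $U_n$ for an independent random index with law $\lambda$. Then $\sigma_U=\sum\lambda_n\sigma_n$ and $\E\|U\|^p\le\min(1,t+\eta)$. Lemma~\ref{lem:corr}(b) yields $u\in\mathcal A$ with $\sum\lambda_nF_n(u)\le\Lambda_p^p(t+\eta)$. By the minimax theorem \cite{Fan},
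\[
\min_{u\in\mathcal A}\sup_{n\ge n_0}F_n(u)=\sup_\lambda\min_{u\in\mathcal A}\sum_n\lambda_nF_n(u)\le\Lambda_p^p(t+\eta).
\]
Fix a minimizer $u$ and a smooth field $b$ with $\|b-u\|_{L^p_\nu}\le\eta$. Then $F_n(b)^{1/p}\le\Lambda_p(t+\eta)^{1/p}+\eta$ for all $n\ge n_0$.

\emph{Step 4: The coupling.} Since $\|\tau_n-\nabla^*u\|_*\le2\eta$, we can write $\tau_n=\nabla^*u_n$ with $\|u_n-b\|_{L^p_\nu}\le3\eta$. Put $\gamma_n:=(\mathrm{id}-r_nb)_\#\wh\nu_n$. Lemma~\ref{lem:transport}, applied to $\wh\nu_n$, $r_nu_n$ and $r_nb$, gives
\[
\W_p(\nu,\gamma_n)\le p\,r_n\,(3\eta+o(1)).
\]
Under $L(X_n')\PP/\wt Z_n$, the pair $(X-r_nb(X),X_n')$ couples $\gamma_n$ and $\wt\nu_n$. Hence
\[
\W_p^p(\gamma_n,\wt\nu_n)\le\frac{r_n^p}{\wt Z_n}\,\E\big[L(X_n')\|V_n+b(X)\|^p\big].
\]
On $J_n^c$ we have $L(X_n')\le L(X)+\Lip(L)\sqrt{r_n}$, so this event contributes at most $ZF_n(b)+o(1)$ to the expectation. On $J_n$ we use $L\le1$. Since $b$ is bounded and $\PP(J_n)\to0$, this event contributes at most $\E[\|V_n\|^p\mathbf 1_{J_n}]+o(1)\le1-t+o(1)$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
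\[
\limsup_{n\to\infty}\frac{\W_p(\nu,\wt\nu_n)}{r_n}\le\Big(t\Lambda_p^p+\frac{1-t}Z\Big)^{1/p}\le\max\big(\Lambda_p,Z^{-1/p}\big).\qedhere
\]
\end{proof}

\begin{rem}[Generative and Gaussian priors]
Say that $\gamma$ has the \emph{Rellich property} if $\{f-\gamma(f)\colon f\in\T,\ \|\nabla f\|_{L^q_\gamma}\le1\}$ is relatively compact in $L^q_\gamma$. If $\mu$ has this property and $\Phi$ is bounded on $S$, then $1$ is a compact weight. Given (S), Theorem~\ref{theo:exact} applies in the following cases.
\begin{itemize}
\item[(i)] $\mu$ is the image of the uniform distribution on $[0,1]^k$ under a Lipschitz map $T$ into $\HH$. Here $S$ is compact, and Rellich's theorem applies to $f\circ T$.
\item[(ii)] $\mu$ is Gaussian and $\Phi$ is bounded. In finite dimensions the Rellich property follows from Rellich's theorem and the tail bound $\int\|x\|\,|f|^q\dd\mu\le C\int(|f|^q+\|\nabla f\|^q)\,\dd\mu$, which is obtained by integration by parts. In infinite dimensions, condition on the first $k$ principal components. By the Gaussian $L^q$ Poincar\'e inequality \cite{Pisier}, this changes $f$ in $L^q_\mu$ by at most $C_q\sqrt{c_{k+1}}\|\nabla f\|_{L^q_\mu}$, where $c_k\downarrow0$ are the eigenvalues of the covariance.
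\item[(iii)] $\nu$ has the Rellich property, $\rho^kL$ is bounded for every $k$, and $\|\nabla\Phi\|\le C\rho^a$ for some $a\ge0$. This includes linear Gaussian problems on $\R^n$ with an injective forward map. A pair which is not $\epsilon$-negligible satisfies first $\|z-x\|\le C_\epsilon$ and then $\|z-x\|\le C_\epsilon\rho(x)^{-a}$. So \eqref{eq:env} holds with $g=C_\epsilon\rho^aL$. This weight is compact because $g^q\mu\le C_\epsilon\nu$.
\end{itemize}
We do not claim the exact constant without the compactness hypothesis. In particular, underdetermined linear Gaussian problems are treated here only for $p=1$.
\end{rem}

\begin{rem}[Increasing sensitivity]
By \eqref{eq:lower}, the sensitivity at every prior is at least $Z^{-1/p}$. This gives a rate to the growth discussed in \cite[Remark 18]{Sprungk}. Either term of the maximum can dominate. For $\mu=\delta_a$ with $L(a)<1$ we have $\Lambda_p=1<Z^{-1/p}$. On the other hand, let $L'\ne0$ on $[-2,2]$, and let $\mu$ have a density on this interval which is proportional to $\epsilon$ on $[-1,1]$ and to $1$ elsewhere. Testing \eqref{eq:poinc} with a function that increases only on $[-1,1]$ shows that $\Lambda_p\to\infty$ as $\epsilon\to0$, while $Z$ stays bounded below.
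\end{rem}

\section{H\"older Stability in the $p$-Wasserstein Distance}\label{sec:hol}

We turn to priors for which \eqref{eq:poinc} may fail. Let $S$ have finite diameter $D$; the perturbed priors remain unrestricted. Let $\mathcal G$ be the set of $h\colon S\to\R$ with $\Lip(h)\le pD^{p-1}$, and define
\begin{align*}
\mathcal E(h)&:=\int_S\sup_{z\in S}\big(h(z)-h(x)-\|z-x\|^p\big)\,\nu(\dd x)\ \ge0,\\
\Psi_p(r)&:=\Big(\sup_{h\in\mathcal G}\big\{r\|h^0\nabla\ell\|_{L^q_\mu}-\mathcal E(h)\big\}\Big)^{1/p}.
\end{align*}

\begin{theo}\label{theo:hol}
Assume (S) and let $S$ be bounded. Then
\[
\lim_{r\to0}\frac{\omega_p(r)^p}{r}=K_p:=\sup\big\{\|h^0\nabla\ell\|_{L^q_\mu}\colon|h(z)-h(x)|\le\|z-x\|^p\ \ \forall x,z\in S\big\}<\infty.
\]
If $\nabla L$ is Lipschitz, then moreover $\omega_p(r)=\Psi_p(r)+O(r^{\min(1,2/p)})$.
\end{theo}

\begin{proof}
Both $\nu$ and $\wh\nu$ are concentrated on $S$, where the cost $\|z-x\|^p$ is $pD^{p-1}$-Lipschitz in $z$. Kantorovich duality \cite[Theorem 5.10]{Villani} therefore reads
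\[
\W_p^p(\nu,\wh\nu)=\sup_{h\in\mathcal G}\{(\wh\nu-\nu)(h)-\mathcal E(h)\}.
\]
Since $|h^0|\le pD^p$, formula \eqref{eq:hat} gives, uniformly in $h\in\mathcal G$,
\[
(\wh\nu-\nu)(h)=\E[h^0(X)\langle\nabla\ell(X),X'-X\rangle]+O(e(r)+r^2).
\]
The supremum of this expectation over perturbations of size $r$ is $r\|h^0\nabla\ell\|_{L^q_\mu}$. Exchanging the two suprema and using the first part of \eqref{eq:hat}, we find
\[
|\omega_p(r)-\Psi_p(r)|\le C\big(r+(e(r)+r^2)^{1/p}\big)=o(r^{1/p}).
\]
If $\nabla L$ is Lipschitz, then $e(r)=O(r^{\min(p,2)})$, which proves the last assertion.

It remains to show $\Psi_p(r)^p/r\to K_p$. The functions admitted in $K_p$ belong to $\mathcal G$ and have $\mathcal E(h)=0$. So $K_p<\infty$ and $\Psi_p(r)^p\ge K_pr$. Conversely, let $r_n\to0$, and let $h_n=h_n^0\in\mathcal G$ attain $\Psi_p(r_n)^p$ up to $r_n^2$. Then $\mathcal E(h_n)=O(r_n)$. The $h_n$ are uniformly bounded and equi-Lipschitz on a separable set, so a subsequence converges pointwise to some $h\in\mathcal G$. Fatou's lemma gives $\mathcal E(h)=0$. Hence $h(z)-h(x)\le\|z-x\|^p$ for $\nu$-almost all $x$ and all $z\in S$, and by continuity for all $x,z\in S$. By dominated convergence,
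\[
\frac{\Psi_p(r_n)^p}{r_n}\le\|h_n^0\nabla\ell\|_{L^q_\mu}+r_n\to\|h^0\nabla\ell\|_{L^q_\mu}\le K_p.\qedhere
\]
\end{proof}

If $S$ splits into two parts at positive distance and $\nabla L$ does not vanish $\mu$-almost everywhere, then a two-valued $h$ shows $K_p>0$. The exponent $1/p$ is then optimal. If any two points of $S$ are joined by a rectifiable curve in $S$, then every admitted $h$ is constant and $K_p=0$. Intermediate exponents occur as well.

\begin{exam}
Let $p=2$, $a>1$ and $\mu(\dd x)\propto|x|^a\dd x$ on $[-1,1]$. Let $L'$ be Lipschitz and without zeros on $[-1,1]$. Then $\omega_2(r)\asymp r^\beta$ with $\beta=\frac12+\frac1{1+a}$, which ranges over $(\frac12,1)$.

For the lower bound take $h(x)=\frac s2\max(-s,\min(x,s))$. The integrand of $\mathcal E(h)$ is at most $s^2$ and vanishes for $|x|>2s$. So $\Psi_2(r)^2\ge crs^2-Cs^{3+a}$, and we let $s$ be a small multiple of $r^{1/(1+a)}$.

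For the upper bound, let $F^{-1}$ be the quantile function of $\nu$, extended by constants, and let $t_0:=\nu([-1,0])$. Its derivative is $O(|t-t_0|^{-a/(1+a)})$. The distribution functions of $\nu$ and $\wh\nu$ differ by at most $Cr$. Therefore $\W_2(\nu,\wh\nu)\le\|F^{-1}(\cdot+Cr)-F^{-1}(\cdot-Cr)\|_{L^2(0,1)}=O(r^\beta)$.
\end{exam}

\section{Discussion of Related Literature}\label{sec:lit}

\paragraph{Wasserstein bounds for perturbed priors.}
The closest work is \cite{Sprungk}. Wang and Gorodetsky \cite{WG} prove total variation, Hellinger and $\W_1$ bounds whose constants do not depend on the perturbed prior. Cvetkovi\'c and Lie \cite{CL} give upper and lower bounds for individual pairs of priors in terms of their evidences. Garbuno-I\~nigo et al.\ \cite{GHHH} use integral probability metrics, with a stronger, likelihood-dependent cost for the priors. Hosseini and Huang \cite{HH} deduce $\W_1(\nu,\wt\nu)\le C\,\W_2(\mu,\wt\mu)$; see also \cite{Ni}. For bounded Lipschitz likelihoods such a bound is the special case $\Omega_2(r)\le\Lip(L)\|m\|_{L^2_\mu}r$ of Theorem~\ref{theo:one}. The papers \cite{GHHH,HH} also admit unbounded likelihoods, which we do not consider. Theorems~\ref{theo:crit}, \ref{theo:exact} and~\ref{theo:hol} with $p=2$ supply the estimates asked for by Nelsen and Yang \cite{NY}, together with matching lower bounds.

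\paragraph{Local sensitivity.}
Diaconis and Freedman \cite{DF} computed the norm of the derivative of Bayes' rule in total variation, which is $1/Z$ for non-atomic priors. Theorem~\ref{theo:exact} is a Wasserstein counterpart of that result. For a single expectation, the first-order sensitivity over a $\W_p$-ball is the $L^q$-norm of a gradient \cite{BDOW}. This explains the left-hand side of \eqref{eq:Lambda}. That expansion is not uniform in the test function, however, and it does not produce the term $Z^{-1/p}$. The duality behind \eqref{eq:Omega} is the one used in distributionally robust optimization \cite{BM}. On finite spaces, the constraint defining $K_p$ appears in the directional derivative of $\W_p^p$ found by Sommerfeld and Munk \cite{SM}.

\paragraph{Poincar\'e inequalities and relaxation.}
The link between Poincar\'e inequalities and transport bounds for changes of density is known \cite{Jourdain,Ledoux,Liu,Peyre}. Dolera and Mainini \cite{DM} use it for the dependence of the posterior on the data. The sufficiency part of Theorem~\ref{theo:crit} rests on this link, and the bound $\Lambda_p\le M$ is a linearization in the manner of Otto and Villani \cite{OV}. Lemma~\ref{lem:corr}(a) adapts the classical convexification of scalar variational integrals \cite{ET} to arbitrary measures. Its random phases at separated frequencies are borrowed from Bourgain's transference argument \cite{Bourgain}.

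\appendix
\section{The Modulus for Linear Gaussian Problems}

We prove Proposition~\ref{propo:gauss}. Let $P:=CG^*(GCG^*)^\dagger G$, where $\dagger$ denotes the pseudoinverse, and let $Q:=\mathrm{id}-P$. Since $C$ is injective, $GCG^*$ and $G$ have the same range, so $GP=G$. Also $QCP^*=0$, so $PX$ and $QX$ are independent. The conditional covariance is $QCQ^*$. It is nonzero because $Q$ is the identity on $\ker G$. As $L$ is Lipschitz, $\wt Z=Z+O(r)$.

\paragraph{Upper bound.}
Put $a(x):=m(0)+\|Px\|$, so that $m(x)\le a(x)+\|Qx\|$. Since $Px$ is a linear function of $Gx$ and $L$ has Gaussian decay in $Gx$, the product $aL$ is Lipschitz. Hence
\[
a(x)|L(z)-L(x)|\le|(aL)(z)-(aL)(x)|+|a(z)-a(x)|\le c\|z-x\|.
\]
For every $t>0$ it follows that
\[
m(x)|L(z)-L(x)|\le(c+t\Lip(L))\|z-x\|+(\|Qx\|-t)_+.
\]
Gaussian concentration gives $\PP(\|QX\|>\E\|QX\|+s)\le\exp(-s^2/(2\kappa^2))$. With $t:=\E\|QX\|+\kappa\sqrt{2\log(1/r)}$ we get $\E(\|QX\|-t)_+=O(r)$. Choosing $\lambda=c+t\Lip(L)$ in \eqref{eq:Omega} yields
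\[
\Omega_1(r)\le\kappa\Lip(L)\,r\sqrt{2\log(1/r)}+O(r),
\]
and Theorem~\ref{theo:one} gives the upper bound.

\paragraph{Lower bound.}
Fix $0<k<\Lip(L)$ and $v\ne0$ such that the open set $O:=\{x\colon L(x+v)-L(x)>k\|v\|\}$ is nonempty. Then $\mu(O)>0$. Membership in $O$ depends only on $Px$. Moreover, $Px$ is bounded on $O$, because $L(x+v)>k\|v\|$ there.

Let $e$ be a unit eigenvector of $QCQ^*$ for $\kappa^2$, and put $A:=O\cap\{x\colon\langle Qx,e\rangle>t\}$. For small $r$ choose $t$ with $\mu(A)\|v\|=r$. By independence, $\mu(A)=\mu(O)\,\PP(\langle QX,e\rangle>t)$, so $t\sim\kappa\sqrt{2\log(1/r)}$. The perturbation $X':=X+v\mathbf 1_A(X)$ has size $r$. The function $f:=\|\cdot\|-m(0)$ is $1$-Lipschitz and centered, and $f\ge t-c$ on $A$ with $c$ independent of $r$. Thus \eqref{eq:split} gives
\[
\wt Z\,\W_1(\nu,\wt\nu)\ge(t-c)\,k\,r-r.
\]
Letting $r\to0$ and then $k\uparrow\Lip(L)$ completes the proof.\qed

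\begin{thebibliography}{99}\small
\bibitem{Stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 2010.
\bibitem{Sprungk} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36, 2020. arXiv:1906.07120.
\bibitem{WG} L.~Wang and A.~Gorodetsky. A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning. arXiv:2507.20379.
\bibitem{CL} N.~Cvetkovi\'c and H.~C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541.
\bibitem{GHHH} A.~Garbuno-I\~nigo, T.~Helin, F.~Hoffmann and B.~Hosseini. Bayesian posterior perturbation analysis with integral probability metrics. arXiv:2303.01512.
\bibitem{HH} B.~Hosseini and Z.~Huang. Error analysis of Bayesian inverse problems with generative priors. arXiv:2601.17374.
\bibitem{Ni} S.~Ni, Y.~Zhang, H.~Qi, X.~Guan and L.~Ju. FREESIA: Covariance-aware posterior transport for expressive and scalable data assimilation. arXiv:2609.25085.
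\bibitem{NY} N.~H. Nelsen and Y.~Yang. Operator learning meets inverse problems: a probabilistic perspective. arXiv:2508.20207.
\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Ledoux} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
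\bibitem{DF} P.~Diaconis and D.~Freedman. On the consistency of Bayes estimates. \emph{Ann. Statist.} 14, 1986.
\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 2021.
\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{SM} M.~Sommerfeld and A.~Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{Jourdain} B.~Jourdain. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in dimension one. arXiv:1206.5931.
\bibitem{Liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. arXiv:1902.04196.
\bibitem{DM} E.~Dolera and E.~Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 2023.
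\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{ET} I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.
\bibitem{Bourgain} J.~Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.} 21, 1983.
\end{thebibliography}

\end{document}
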